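\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\pim}{\pi_{\min}}
\newcommand{\ts}{\theta^\star}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sparse Max-Affine Regression:\\ A Corrected Convergence Theorem with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the main theorem of Kanj, Kim and Lee on the local linear convergence of sparse gradient descent (Sp-GD) for max-affine regression. That theorem is false as printed: the algorithm is unstable even for the noiseless maximum of three independent standard Gaussians. We prove a corrected theorem under the same distributional assumptions, uniformly over the same parameter class. The step is damped by a logarithmic factor, and the projection keeps a multiple of $s$ coordinates. When the model order and the geometric and distributional parameters are fixed, the sample size and the error have the orders originally claimed. The proof consists of one probabilistic lemma and a three-step deterministic argument. Counterexamples show that the step size, the projection level, the basin radius and the noise constant all have to change. The corrected radius has the optimal exponent in the smallest cell probability.
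\end{abstract}

\section{Introduction}

Suppose that we observe $n$ independent samples from the model
\begin{equation}\label{eq:model}
y=\max_{j\in[k]}\big(\ip{a_j^\star}{x}+b_j^\star\big)+z ,
\end{equation}
where $x\in\R^d$ is random, $z$ is noise, and every $a_j^\star$ has at most $s$ nonzero entries. The task is to recover the $k$ affine pieces from a number of samples governed by $s$ rather than $d$.

\paragraph{Motivation}
Without sparsity, local convergence was studied by Ghosh et al.\ \cite{GPGR} for alternating minimization and by Kim and Lee \cite{KL} for gradient descent. Kanj, Kim and Lee \cite{KKL} introduced Sp-GD, which combines hard thresholding with a step equal to the inverse empirical probability of each cell. The same step was later used for differences of max-affine functions \cite{KL26}. The main result of \cite{KKL}, Theorem~2.3 there, asserts local linear convergence from about $s\log(d/s)$ samples. Its proof, the only one we know of, passes through nine lemmas, several of which rest on estimates from \cite{KL,TV}.

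One of these lemmas is incorrect. With $\xi_i=[x_i;1]$, Lemma~B.5 of \cite{KKL} says that
\[
\frac1n\sum_{i=1}^n \mathbf 1_{\{x_i\in\mathcal C\}}\big(\xi_i\xi_i^\top-\mathrm{Id}\big)
\]
is small on sparse vectors for every sparse polytope $\mathcal C$. For a standard Gaussian scalar $x$ and $\mathcal C=[0,\infty)$, however, the off-diagonal entry tends to $1/\sqrt{2\pi}$. Conditioning on a cell destroys isotropy, and the theorem fails together with the lemma.

\paragraph{Contributions}
We therefore do not prove the printed statement. We disprove it, and give a short proof of the following replacement.

\begin{theorem}[Informal]
Fix $k$, the separation of the pieces, the smallest cell probability $\pim$, and the constants of the covariate distribution. Run Sp-GD with a damped step, keeping $\mathcal O(s)$ coordinates per piece. If $n\gtrsim(1\vee\sigma_z^2)\,s\log(e(n\vee d)/s)$, then with high probability, for every ground truth and every nearby sparse initial estimate, the squared error decays linearly to $\mathcal O\big(\sigma_z^2s\log(e(n\vee d)/s)/n\big)$.
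\end{theorem}

Table~\ref{tab} shows how the dependence on $k$ and $\pim$ changes. It improves in the noiseless sample size. In each of the other four rows, the original entry is impossible.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
 & Stated in \cite{KKL} & Theorem~\ref{thm:main} & Counterexample\\
\midrule
Step multiplier $\mu$ & $1$ & $c/\log(e/\pim)$ & Proposition~\ref{prop:step}\\
Retained entries $m$ & $s$ & $s\,\pim^{-2/\zeta}\wedge d$ & Proposition~\ref{prop:thr}\\
Relative radius & $\pim^{3/4}k^{-2}$ & $(\pim^{1+1/\zeta}/k)^{1/(2\zeta)}$ & Proposition~\ref{prop:discs}(a)\\
Squared error & $\sigma_z^2ks/n$ & $\pim^{-1-1/\zeta}\sigma_z^2km/n$ & Proposition~\ref{prop:discs}(b)\\
Noiseless samples & $k^4\pim^{-4-4/\zeta}s$ & $k\,\pim^{-1-3/\zeta}s$ & \\
\bottomrule
\end{tabular}
\caption{The printed and the corrected guarantees. Logarithms are omitted after the first row, and $\zeta$ is the anti-concentration exponent.}\label{tab}
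\end{table}

\paragraph{Proof technique}
The argument rests on one property of the covariates: every subsample that is not too small is well conditioned on sparse vectors. The simplification is that this property also bounds the number of misassigned samples. On those samples a long vector $\ts_j-\ts_l$ has smaller measurements than a short error vector, which cannot happen on a well-conditioned subsample. Each block update is then an ordinary least-squares gradient step with slightly perturbed responses. We need no probability estimates for wedges between hyperplanes, no comparison of true and estimated cell probabilities, and no chaining.

The individual tools are known. Conditioning of all large subsamples is a form of the strong restricted isometry property \cite{VX}; see also \cite{FM}. One-sided versions appear in \cite{GPGR,KL,TV}, and our lower bound uses the small-ball method \cite{KM}. The pointwise bound on a misassigned residual is used in \cite{GPGR,KL}, and projecting the noise onto a column space is standard in least-squares analyses such as \cite{GPGR}. Keeping more than $s$ entries to offset poor conditioning is due to Jain, Tewari and Kar \cite{JTK}. Our thresholding estimate is an elementary version of those in \cite{LZ,SL}.

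\paragraph{Paper organization}
Section~\ref{sec:local} states the algorithm and the corrected theorem, Section~\ref{sec:limits} states the counterexamples, and Section~\ref{sec:disc} lists what remains open. Appendices~\ref{app:main} and~\ref{app:lemma} contain the entire convergence proof. Appendix~\ref{app:counter}, which is independent of them, verifies the counterexamples.

\paragraph{Notation}
The Euclidean and spectral norms are both written $\|\cdot\|$, and $[v]_S$ is $v$ with its entries outside $S$ set to zero. The symbols $\vee$ and $\wedge$ denote maximum and minimum. A variable $w$ is $\sigma$-sub-Gaussian if $\E e^{tw}\le e^{\sigma^2t^2/2}$ for all real $t$. The empirical law of the covariates is $\Pp_n$.

\section{Local Analysis of Sparse Max-Affine Regression}\label{sec:local}

\subsection{Damped Sparse Gradient Descent}

Write $\xi=[x;1]$, $\theta_j=[a_j;b_j]$ and $\theta=[\theta_1;\dots;\theta_k]$. The cells of $\theta$ and the samples in them are
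\[
\mathcal C_j(\theta)=\{x:\ip{\xi}{\theta_j-\theta_l}>0\ \text{for all } l\ne j\},\qquad
I_j(\theta)=\{i\in[n]:x_i\in\mathcal C_j(\theta)\}.
\]
Let $\Gamma_m=\{[a;b]\in\R^{d+1}:\|a\|_0\le m\}$. The projection $\Psi_m$ onto $\Gamma_m$ keeps $b$ and the $m$ entries of $a$ of largest magnitude, with ties broken arbitrarily. One iteration of Sp-GD$(\mu,m)$ maps $\theta$ to $\theta^+$, where
\begin{equation}\label{eq:alg}
g_j=\theta_j-\frac{\mu}{|I_j(\theta)|}\sum_{i\in I_j(\theta)}\big(\ip{\xi_i}{\theta_j}-y_i\big)\xi_i,
\qquad \theta_j^+=\Psi_m(g_j).
\end{equation}
A block with $I_j(\theta)=\varnothing$ is left unchanged. The algorithm of \cite{KKL} is Sp-GD$(1,s)$.

\subsection{Theoretical Analysis}

We keep the setting of \cite{KKL}. The pairs $(x_i,z_i)$ are independent copies of $(x,z)$, the noise $z$ is $\sigma_z$-sub-Gaussian and independent of $x$, and $x$ satisfies two conditions.

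\begin{assumption}[Sub-Gaussianity]\label{as:sg}
The vector $x$ is centered and isotropic, and $\ip{a}{x}$ is $\eta$-sub-Gaussian for every unit vector $a$.
\end{assumption}

\begin{assumption}[Anti-concentration]\label{as:ac}
For every unit vector $a$, every $b\in\R$ and every $\epsilon>0$, we have $\Pp\big((\ip ax+b)^2\le\epsilon\big)\le(\gamma\epsilon)^\zeta$.
\end{assumption}

For $1\le s\le d$, $\kappa>0$ and $0<\pim\le1/k$, let $\Theta=\Theta(s,\kappa,\pim)$ be the set of $\ts\in\Gamma_s^k$ such that
\[
\|a_j^\star-a_l^\star\|\ge\kappa\quad(j\ne l),\qquad
\Pp\big(x\in\mathcal C_j(\ts)\big)\ge\pim\quad(j\in[k]).
\]

Theorem~2.3 of \cite{KKL} makes the following claim, which we weaken slightly by inserting factors $e$ in the logarithms. Suppose that
\begin{equation}\label{eq:oldn}
n\ge C(\sigma_z^2\vee1\vee\eta^4)\,k^4\pim^{-4(1+1/\zeta)}\Big[s\log\frac{e(n\vee d)}s+\log\frac k\delta\Big].
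\end{equation}
Then, with probability at least $1-\delta$, for all $\ts\in\Theta$ and all $\theta^0$ within a distance of order $\kappa\pim^{3/4}k^{-2}\log^{-1/2}(ek/\pim)$ from $\ts$, the iterates of Sp-GD$(1,s)$ obey
\begin{equation}\label{eq:old}
\|\theta^t-\ts\|^2\le\tau^t\|\theta^0-\ts\|^2+C\sigma_z^2\,\frac{sk\log(en/s)+s\log(ed/s)+\log(1/\delta)}n
\end{equation}
for a deterministic $\tau<1$.

To state the corrected theorem, put
\begin{equation}\label{eq:par}
\begin{gathered}
L=C_0\log\frac e{\pim},\qquad \varphi(p)=\frac{(p/8)^{1/\zeta}}{18\gamma L},\\
\lambda=\varphi\Big(\frac{\pim}4\Big),\qquad
\alpha=\frac{\pim\lambda}{32kL},\qquad
\rho^2=\frac{\varphi(\alpha)}{4L}.
\end{gathered}
\end{equation}
Here $\lambda$ and $L$ will bound the curvature of the loss on a cell, and $\alpha$ will bound the fraction of samples confused between two cells. The constant $C_0\ge1$ depends only on $(\eta,\gamma,\zeta)$ and is chosen so that
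\begin{equation}\label{eq:L}
L\ge1+48\eta^2\log(e/\alpha).
\end{equation}
This is possible because $k\le1/\pim$ gives $\log(e/\alpha)\le C(\gamma,\zeta)\log(e/\pim)+2\log C_0$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:sg} and~\ref{as:ac} hold. Let $\delta\in(0,1)$ and $0<\mu\le1/L$, and let $m$ be an integer with $d\wedge100s(\mu\lambda)^{-2}\le m\le d$. Put $D=m\log(e(n\vee d)/m)$. Suppose that
\begin{equation}\label{eq:n}
n\ge C_1\alpha^{-1}\big(D+\log(1/\delta)\big)
\end{equation}
for a sufficiently large absolute constant $C_1$, and that
\begin{equation}\label{eq:snr}
\mathcal E:=\frac{160\,\sigma_z^2\big(10kD+\log(4/\delta)\big)}{\pim\lambda\,n}\le\kappa^2\rho^2 .
\end{equation}
Then the following holds with probability at least $1-\delta$. For all $\ts\in\Theta$ and all $\theta^0\in\Gamma_m^k$ with $\|\theta^0-\ts\|\le\kappa\rho$, the iterates of Sp-GD$(\mu,m)$ satisfy
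\begin{equation}\label{eq:main}
\|\theta^t-\ts\|^2\le\tau^t\|\theta^0-\ts\|^2+\mathcal E\quad\text{for all }t\ge0,\qquad \tau=1-\frac{\mu\lambda}4 .
\end{equation}
\end{theorem}

\begin{remark}
Take $\mu=1/L$ and the smallest admissible $m$. As in \cite{KL}, we treat $\eta,\gamma,\zeta$ as constants in these comparisons.
\begin{enumerate}
\item We have $m\lesssim sL^4\pim^{-2/\zeta}$. Hence \eqref{eq:n} holds once
\[
n\gtrsim k\,\pim^{-1-3/\zeta}L^6\big[s\log(e(n\vee d)/s)+\log(1/\delta)\big],
\]
which follows from \eqref{eq:oldn}. For fixed $k,\pim,\kappa$, condition \eqref{eq:snr} also follows from \eqref{eq:oldn} with a suitable constant, and \eqref{eq:main} takes the form \eqref{eq:old}.

\item Condition \eqref{eq:snr} says that the statistical error fits inside the basin. It is void without noise. A condition of this kind appears in \cite{KL}, whereas \eqref{eq:oldn} does not involve $\kappa$. It can be dropped, at the price of replacing $\mathcal E$ by $9\mathcal E$, if the algorithm halts instead of moving farther than $2\kappa\rho$ from $\theta^0$. Indeed, under \eqref{eq:snr} the proof keeps all iterates within $\kappa\rho$ of $\ts$, so the rule is never triggered. If \eqref{eq:snr} fails, then $\|\theta^t-\ts\|^2\le9\kappa^2\rho^2<9\mathcal E$.

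\item A dense initial estimate can first be projected by $\Psi_m$, and an $s$-sparse output is obtained by applying $\Psi_s$ at the end. Each is a nearest-point map onto a set containing $\ts_j$, so each at most doubles the error.
\end{enumerate}
\end{remark}

\section{Necessity of the Corrections}\label{sec:limits}

We begin with the step size.

\begin{proposition}\label{prop:step}
Let $x\sim\mathrm{Normal}(0,\mathrm{Id})$, $s=m=d$, $\sigma_z=0$ and $\ts\in\Theta$. Suppose that, for some $j$,
\[
\mu\big(1+\|\E[x\mid x\in\mathcal C_j(\ts)]\|^2\big)>2 .
\]
Then, with probability tending to one as $n\to\infty$, the initial estimates from which Sp-GD$(\mu,m)$ converges to $\ts$ form a Lebesgue null set.
\end{proposition}

If $y$ is the largest coordinate of $x\in\R^3$, then $\E y=3/(2\sqrt\pi)$, and the first cell has centroid $\frac{3}{4\sqrt\pi}(2,-1,-1)$. Its squared norm is $27/(8\pi)>1$. Thus \eqref{eq:old} fails for $\mu=1$ in a perfectly balanced Gaussian model, however small the basin and however large the sample. If $d=1$ and $y=(x-b)\vee0$, one centroid exceeds $b$, and $b^2\sim2\log(1/\pim)$ as $b\to\infty$. So the order of the damping in Theorem~\ref{thm:main} is optimal.

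Damping alone is not enough. The next example adapts the known stalling of hard thresholding on poorly conditioned problems \cite{LB}.

\begin{proposition}\label{prop:thr}
Let $x\sim\mathrm{Normal}(0,\mathrm{Id})$, $d=k=3$, $s=2$ and $\sigma_z=0$. With probability tending to one, there are arbitrarily close distinct points $\ts\in\Theta(2,\frac12,\frac14)$ and $\theta\in\Gamma_2^3$ such that, for ground truth $\ts$, the point $\theta$ is fixed by Sp-GD$(\mu,2)$ for all $\mu\in(0,1]$.
\end{proposition}

Finally, no choice of $(\mu,m)$ restores the printed radius or noise term.

\begin{proposition}\label{prop:discs}
Fix $\zeta\in(0,1/2]$, $d=s=2$ and $k=3$. There are positive constants $\eta,\gamma,\kappa,c,C$ such that, for every sufficiently small $\pim$, some covariate law satisfies Assumptions~\ref{as:sg} and~\ref{as:ac} and has the following properties, where $q=\pim^{1+1/\zeta}$.
\begin{enumerate}
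\item[(a)] Let $\sigma_z=0$. For some $\ts\in\Theta$, with probability tending to one, there is a point $\theta$ with $0<\|\theta-\ts\|\le Cq^{1/(2\zeta)}$ that is fixed by Sp-GD$(\mu,2)$ for all $\mu$.
\item[(b)] Let $z\sim\mathrm{Normal}(0,1)$ and $n\ge q^{-2}$. There are two points of $\Theta$, at distance at most $C/\sqrt{nq}$, such that every estimator has squared error at least $c/(nq)$ with probability at least $1/4$ under one of them.
\end{enumerate}
\end{proposition}

The distance in (a) is $\mathcal O(\pim^3)$, far inside the printed basin, and it matches $\rho$ up to logarithms. In (b), take $n=\lceil q^{-5}\rceil$ and $\delta=1/5$. For small $\pim$, condition \eqref{eq:oldn} holds and either point is an admissible initial estimate for both. The bound \eqref{eq:old} would then give squared error $\mathcal O(\log(1/q)/n)$, contradicting (b).

\section{Discussion}\label{sec:disc}

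The main conclusion of \cite{KKL}, that a thresholded gradient method locally recovers a sparse max-affine model from about $s\log(d/s)$ samples, holds after the algorithm is adjusted. The adjusted algorithm is no longer free of tuning, since $\mu$ and $m$ depend on $\pim$ and on the distributional constants. We have shown that $m=s$ can fail, but not that $m/s$ must be as large as in Theorem~\ref{thm:main}. This ratio also enters $\mathcal E$, so the dependence of the error on $\pim$ matches Proposition~\ref{prop:discs}(b) only up to that ratio and logarithms. We also leave open the optimal dependence on $k$, and whether \eqref{eq:snr} can be removed without a stopping rule.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

For a unit vector $a$, Markov's inequality and Assumption~\ref{as:ac} give $\frac12\le\Pp(\ip ax^2\le2)\le(2\gamma)^\zeta$. Consequently
\begin{equation}\label{eq:triv}
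(p/8)^{1/\zeta}/\gamma\le2\quad(p\le1),\qquad \lambda\le1,\qquad \mu\lambda\le1,\qquad k\alpha\le\pim/32 .
\end{equation}
For nonempty $I\subset[n]$, define the seminorm $\|v\|_I^2=|I|^{-1}\sum_{i\in I}\ip{\xi_i}{v}^2$. For $I\subset[n]$ and $U\subset[d]$, let $A_{I,U}$ be the $n\times(d+1)$ matrix whose $i$th row is $\mathbf 1_{\{i\in I\}}[\xi_i]_{U\cup\{d+1\}}^\top$, and let $P_{I,U}$ be the orthogonal projector onto its range. Write $\mathbf z=(z_i)_{i=1}^n$. The next lemma, proved in Appendix~\ref{app:lemma}, is the only use of randomness.

\begin{lemma}\label{lem}
Under \eqref{eq:n}, the following hold together with probability at least $1-\delta$.
\begin{enumerate}
\item[(i)] For all $p\in[\alpha,1]$, all $I\subset[n]$ with $|I|\ge pn$, and all $v\in\Gamma_{4m}$,
\[
\varphi(p)\|v\|^2\le\|v\|_I^2\le L\|v\|^2 .
\]
\item[(ii)] For all $\ts\in\Theta$ and $j\in[k]$, we have $|I_j(\ts)|\ge\pim n/3$.
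\item[(iii)] For all $\theta\in\Gamma_m^k$ and all $U_1,\dots,U_k\subset[d]$ of size at most $3m$,
\[
\sum_{j=1}^k\|P_{I_j(\theta),U_j}\mathbf z\|^2\le Z:=4\sigma_z^2\big(10kD+\log(4/\delta)\big).
\]
\end{enumerate}
\end{lemma}

Work on this event. Let $\ts\in\Theta$ and $\theta\in\Gamma_m^k$, and suppose that $h=\theta-\ts$ has $\|h\|\le\kappa\rho$. We show that
\begin{equation}\label{eq:rec}
\|\theta^+-\ts\|^2\le\tau\|h\|^2+(1-\tau)\mathcal E .
\end{equation}
By \eqref{eq:snr}, the right side is at most $\kappa^2\rho^2$. So \eqref{eq:rec} can be iterated, which gives \eqref{eq:main}. Abbreviate $I_j=I_j(\theta)$.

\paragraph{Step 1: few samples are misassigned.}
For $j\ne l$, let
\[
B_{jl}=\big\{i:\ |\ip{\xi_i}{\ts_j-\ts_l}|\le|\ip{\xi_i}{h_j-h_l}|\big\}.
\]
Both vectors in this definition lie in $\Gamma_{4m}$. We must have $|B_{jl}|<\alpha n$, since otherwise (i) would give
\[
\varphi(\alpha)\kappa^2\le\|\ts_j-\ts_l\|_{B_{jl}}^2\le\|h_j-h_l\|_{B_{jl}}^2\le2L\kappa^2\rho^2=\tfrac12\varphi(\alpha)\kappa^2 .
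\]
If $i\in I_j(\ts)\setminus I_j$, then $\ip{\xi_i}{\theta_j-\theta_l}\le0<\ip{\xi_i}{\ts_j-\ts_l}$ for some $l\neq j$, and so $i\in B_{jl}$. By (ii) and \eqref{eq:triv},
\begin{equation}\label{eq:size}
|I_j|\ge(\pim/3-k\alpha)n\ge\pim n/4 .
\end{equation}

For $i\in I_j$, write $y_i=\ip{\xi_i}{\ts_j}+\omega_i+z_i$, where $\omega_i=\max_l\ip{\xi_i}{\ts_l-\ts_j}\ge0$. Put $\omega_i=0$ if $i$ lies in no $I_j$. Suppose that $i\in I_j$ and $\omega_i>0$, with the maximum attained at $l$. Since $\ip{\xi_i}{\theta_j-\theta_l}>0$, we have $\omega_i<\ip{\xi_i}{h_j-h_l}$, and in particular $i\in B_{jl}$. Enlarge each $B_{jl}$ to a set of size $\lceil\alpha n\rceil\le2\alpha n$ and apply the upper bound in (i). As $\sum_{j<l}\|h_j-h_l\|^2\le k\|h\|^2$, this gives
\begin{equation}\label{eq:omega}
\|\omega\|^2\le\sum_{j<l}\sum_{i\in B_{jl}}\ip{\xi_i}{h_j-h_l}^2\le2\alpha nLk\|h\|^2=\frac{\pim\lambda n}{16}\|h\|^2 .
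\end{equation}

\paragraph{Step 2: the gradient step contracts.}
Let $S_j\subset[d]$ be the $m$ coordinates of $g_j$ kept by $\Psi_m$, let $S_j^\star=\operatorname{supp}a_j^\star$, and let $U_j=S_j\cup S_j^\star\cup\operatorname{supp}a_j$. Then $|U_j|\le3m$. Put
\[
A=A_{I_j,U_j},\qquad \beta=\mu/|I_j|,\qquad w_j=[\omega]_{I_j}+P_{I_j,U_j}\mathbf z .
\]
Since $A^\top\mathbf z=A^\top P_{I_j,U_j}\mathbf z$, the update \eqref{eq:alg} reads
\[
u_j:=[g_j-\ts_j]_{U_j\cup\{d+1\}}=h_j-\beta A^\top(Ah_j-w_j).
\]
By (i) and \eqref{eq:size}, $\beta\|A\|^2\le\mu L\le1$ and $\beta\|Ah_j\|^2\ge\mu\lambda\|h_j\|^2$. Therefore
\begin{align*}
\|u_j\|^2&\le\|h_j\|^2-2\beta\ip{Ah_j}{Ah_j-w_j}+\beta\|Ah_j-w_j\|^2\\
&=\|h_j\|^2-\beta\|Ah_j\|^2+\beta\|w_j\|^2
\ \le\ (1-\mu\lambda)\|h_j\|^2+\frac{4\mu}{\pim n}\|w_j\|^2 .
\end{align*}
The sets $I_j$ are disjoint, so (iii) gives $\sum_j\|w_j\|^2\le2\|\omega\|^2+2Z$. Together with \eqref{eq:omega}, this yields
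\begin{equation}\label{eq:grad}
\sum_j\|u_j\|^2\le\Big(1-\frac{\mu\lambda}2\Big)\|h\|^2+\frac{8\mu Z}{\pim n}.
\end{equation}

\paragraph{Step 3: thresholding loses little.}
Let $M=S_j^\star\setminus S_j$ and $r=|M|\le s$. Then
\[
\theta_j^+-\ts_j=[u_j]_{S_j\cup S_j^\star\cup\{d+1\}}-[g_j]_M .
\]
If $r=0$, this vector has norm at most $\|u_j\|$. If $r>0$, then $m<d$, so $\sqrt{s/m}\le\mu\lambda/10$. The set $S_j\setminus S_j^\star$ has at least $m-s+r$ elements. On it, $g_j$ agrees with $u_j$, and each entry is at least as large in magnitude as every entry of $g_j$ on $M$. Hence
\[
\|[g_j]_M\|^2\le\frac r{m-s+r}\|u_j\|^2\le\frac sm\|u_j\|^2 .
\]
In both cases $\|\theta_j^+-\ts_j\|^2\le(1+\mu\lambda/10)^2\|u_j\|^2\le(1+\mu\lambda/4)\|u_j\|^2$. Summing over $j$ and using \eqref{eq:grad},
\[
\|\theta^+-\ts\|^2\le\Big(1-\frac{\mu\lambda}4\Big)\|h\|^2+\frac{10\mu Z}{\pim n}=\tau\|h\|^2+(1-\tau)\mathcal E .
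\]
This is \eqref{eq:rec}.\qed

\section{Proof of Lemma~\ref{lem}}\label{app:lemma}

We use three general facts.
\begin{enumerate}
\item[(F1)] If $w\in\R^n$ has independent $\sigma$-sub-Gaussian entries and $P$ is an orthogonal projector of rank $r$, then $\Pp(\|Pw\|^2>4\sigma^2t)\le2^{r/2}e^{-t}$. To see this, take an independent standard Gaussian vector $G$, as in \cite{HKZ}, and apply Markov's inequality to
\[
\E e^{\|Pw\|^2/(4\sigma^2)}=\E e^{\ip{PG}{w}/(\sqrt2\sigma)}\le\E e^{\|PG\|^2/4}=2^{r/2}.
\]
\item[(F2)] (Sauer's lemma for halfspaces \cite[Chapter~3]{AB}.) Given $N$ linear forms on a space of dimension at most $r\le N$, the set of forms that are positive at a point takes at most $(eN/r)^r$ values as the point varies.
\item[(F3)] (Relative Vapnik--Chervonenkis inequalities \cite[Theorem~5]{CGM}.) Suppose that a class of sets has at most $N$ traces on any $2n$ points, and put $\nu=\log(4N/\delta')/n$. Each of the bounds $\Pp_n-\Pp\le2\sqrt{\nu\Pp_n}$ and $\Pp-\Pp_n\le2\sqrt{\nu\Pp}$ holds over the whole class with probability at least $1-\delta'$. They imply $\Pp_n\le2\Pp+4\nu$ and $\Pp\le2\Pp_n+4\nu$, respectively.
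\end{enumerate}
There are at most $(ed/m)^m\le e^D$ subsets of $[d]$ of size at most $m$, hence at most $e^{rD}$ of size at most $rm$ for each positive integer $r$. Also $m\le D$, so \eqref{eq:n} and \eqref{eq:triv} give $n\ge5km$. Each of the four parts below fails with probability at most $\delta/4$ when $C_1$ is large.

\paragraph{Upper bound in (i).}
For each support of size at most $4m$, take a $\frac12$-net of its unit sphere with at most $5^{4m}$ points. This gives at most $e^{11D}$ points in all. For $r\ge\alpha n$, there are at most $(en/r)^r\le(e/\alpha)^r$ sets $I$ of size $r$. Apply (F1) to $(\ip a{x_i})_{i\in I}$ with $t=3r\log(e/\alpha)$. It shows that $\|[a;0]\|_I^2\le12\eta^2\log(e/\alpha)$ for all net points $a$ and all $|I|\ge\alpha n$, except with probability
\[
e^{11D}\sum_{r\ge\alpha n}2^{r/2}(e/\alpha)^{-2r}\le2e^{11D-\alpha n}\le\delta/4 .
\]
The maximum of a seminorm on a sphere is at most twice its maximum on a $\frac12$-net. By \eqref{eq:L}, every $v=[a;b]\in\Gamma_{4m}$ therefore satisfies $\|v\|_I\le\sqrt{L-1}\,\|a\|+|b|\le\sqrt L\,\|v\|$.

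\paragraph{Lower bound in (i).}
By (F2), the halfspaces $\{x:\ip\xi v>0\}$ with $v\in\Gamma_{4m}$ have at most
\[
e^{4D}\big(2en/(4m+1)\big)^{4m+1}\le e^{9D}
\]
traces on $2n$ points. The slabs $\{x:|\ip\xi v|\le t\}$ thus have at most $e^{18D}$ traces. By (F3) and \eqref{eq:n}, we have $\Pp_n\le2\Pp+\alpha/4$ on all of them.

Let $v=[a;b]\in\Gamma_{4m}$ and $\epsilon=(p/8)^{1/\zeta}/\gamma\le2$. If $a\ne0$, the slab $\{\ip\xi v^2\le\epsilon\|a\|^2\}$ has probability at most $p/8$, so it contains at most $pn/2\le|I|/2$ samples. Hence $\|v\|_I^2\ge\frac\epsilon2\|a\|^2$, which also holds for $a=0$. The triangle inequality and the upper bound give $|b|=\|[0;b]\|_I\le\|v\|_I+\sqrt L\|a\|$. Thus
\[
\|v\|\le\|a\|+|b|\le\big(1+(1+\sqrt L)\sqrt{2/\epsilon}\big)\|v\|_I\le3\sqrt{2L/\epsilon}\,\|v\|_I=\varphi(p)^{-1/2}\|v\|_I .
\]

\paragraph{Part (ii).}
A cell of $\ts$ is an intersection of $k-1$ of the above halfspaces, so these cells have at most $e^{9kD}$ traces. By (F3) and \eqref{eq:n}, $\pim\le2|I_j(\ts)|/n+k\alpha$ for all $\ts\in\Theta$ and all $j$. Now use $k\alpha\le\pim/32$.

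\paragraph{Part (iii).}
Condition on the covariates. The sets $I_j(\theta)$ are disjoint, so the sum in (iii) equals $\|P\mathbf z\|^2$, where $P=\sum_jP_{I_j(\theta),U_j}$ is an orthogonal projector of rank at most $k(3m+1)\le4kD$. The tuple $(I_j(\theta))_j$ is determined by which of the $nk^2$ forms $\theta\mapsto\ip{\xi_i}{\theta_j-\theta_l}$ are positive. For fixed supports of $a_1,\dots,a_k$, (F2) and $k\le n/m$ bound the number of tuples by
\[
\big(enk/(m+1)\big)^{k(m+1)}\le(en/m)^{4km}\le e^{4kD}.
\]
There are at most $e^{kD}$ choices of supports and $e^{3kD}$ choices of $(U_j)_j$, so at most $e^{8kD}$ projectors occur. Apply (F1) with $t=10kD+\log(4/\delta)$ and take a union bound.\qed

\section{Proofs for Section~\ref{sec:limits}}\label{app:counter}

Here $X_1,X_2,X_3$ denote coordinates of $x$.

\subsection{Proof of Proposition~\ref{prop:step}}

Let $\Sigma_I=|I|^{-1}\sum_{i\in I}\xi_i\xi_i^\top$ and $\Sigma_\varnothing=0$. Since $m=d$, the map $\theta\mapsto\theta^+$ has finitely many affine pieces, whose linear parts are block diagonal with blocks $\mathrm{Id}-\mu\Sigma_I$. Each $\det(\mathrm{Id}-\mu\Sigma_I)$ is a nonzero polynomial in the covariates, as one sees by making them all equal. So almost surely all pieces are invertible, and preimages of null sets are null.

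Almost surely no sample lies on a boundary between cells of $\ts$. In a neighborhood of $\ts$, the $j$th error block therefore evolves exactly by $h_j^+=(\mathrm{Id}-\mu\Sigma_I)h_j$ with $I=I_j(\ts)$. We have $\Sigma_I\succeq\bar\xi\bar\xi^\top$, where $\bar\xi$ is the mean of $\xi_i$ over $I$. By the law of large numbers, with probability tending to one $\mu\Sigma_I$ has an eigenvalue larger than $2$. Let $v$ be a corresponding eigenvector. Near $\ts$, each step multiplies $\ip v{h_j}$ by a fixed number less than $-1$. An orbit converging to $\ts$ must thus hit the hyperplane $\ip v{h_j}=0$. The iterated preimages of this hyperplane form a null set.\qed

\subsection{Proof of Proposition~\ref{prop:thr}}

Put $T=(X_1-X_2)/\sqrt2$, and let the true pieces be $\epsilon(X_1+X_3)$, $T-\frac12$ and $-T-\frac12$. For small $\epsilon>0$ they define a point $\ts\in\Theta(2,\frac12,\frac14)$. Let $I$ be the set of samples with $|T|<\frac12$. Let $c_2X_2+c_3X_3+c_4$ be the least-squares fit to $X_1+X_3$ on $I$, and let $c_1$ be the average over $I$ of $X_1$ times the residual. Set $\theta_1=\epsilon(0,c_2,c_3,c_4)$, $\theta_2=\ts_2$ and $\theta_3=\ts_3$. Then $\theta\ne\ts$, and their distance is proportional to $\epsilon$.

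For all sufficiently small $\epsilon$, both $\theta$ and $\ts$ partition the sample as they do at $\epsilon=0$. Blocks $2$ and $3$ then have zero gradient, and the normal equations give $g_1=\epsilon(\mu c_1,c_2,c_3,c_4)$. Let $\nu=\E[T^2\mid|T|<\frac12]\le\frac14$. Conditionally on this slab, $X_1$ and $X_2$ are centered with variance $(1+\nu)/2$ and covariance $(1-\nu)/2$, and $X_3$ is independent of them. Hence, as $n\to\infty$,
\[
c_1\to\frac{2\nu}{1+\nu}\le\frac25,\qquad c_2\to\frac{1-\nu}{1+\nu}\ge\frac35,\qquad c_3\to1 .
\]
With probability tending to one, $\Psi_2$ discards the first entry for every $\mu\le1$, and $\theta^+=\theta$.\qed

\subsection{Proof of Proposition~\ref{prop:discs}}

Put $p=\pim$, $r=p^{1/(2\zeta)}$ and $w=q^{1/(2\zeta)}$, so that $q=pr^2$. Let $x$ be a mixture of uniform laws on five closed discs:
\begin{center}
\begin{tabular}{cccc}
\toprule
Disc & Center & Radius & Mass\\
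\midrule
$\pm\mathcal D_1$ & $\pm(1,0)$ & $r$ & $p$ each\\
$\pm\mathcal D_2$ & $\pm(-w,2)$ & $w/4$ & $q$ each\\
$\mathcal D_3$ & $(0,10)$ & $1$ & $1-2p-2q$\\
\bottomrule
\end{tabular}
\end{center}
Each disc, of radius $R$ say, has mass at most $(4R)^{2\zeta}$. A slab of half-width $t$ covers at most a fraction $1\wedge(2t/R)\le(2t/R)^{2\zeta}$ of it. Every such slab thus has probability at most $5(8t)^{2\zeta}$. The support is bounded, and the covariance tends to $\mathrm{Id}/4$ as $p\to0$. After centering and whitening, both assumptions therefore hold with $\eta,\gamma$ independent of $p$. This change of coordinates preserves cell membership and least-squares fits, and it changes parameter distances by bounded factors. We may thus work in the original coordinates.

Let the true pieces be $X_1$, $-X_1$ and $X_2-5$. Their cells contain $\mathcal D_1$, $-\mathcal D_1$ and $\mathcal D_3$, respectively, so $\ts\in\Theta$ for a small constant $\kappa$.

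\paragraph{Part (a).}
On $\mathcal G=\mathcal D_1\cup\mathcal D_2$ we have $y=|X_1|$. Write the population least-squares affine fit on $\mathcal G$ as $X_1+wH(x)$. An affine function $F$ has mean square $F(x_0)^2+R^2\|\nabla F\|^2/4$ on a disc with center $x_0$ and radius $R$. Dividing the loss by $qw^2$, we find that $H$ minimizes
\[
r^{-2}H(1,0)^2+\tfrac14\|\nabla H\|^2+\big(H(-w,2)-2\big)^2+\tfrac1{64}\|w\nabla H+(2,0)\|^2 .
\]
Comparison with $H=0$ shows that the minimizer stays bounded and that $H(1,0)\to0$ as $p\to0$. Every limit point then minimizes $\frac14\|\nabla H\|^2+(H(0,2)-2)^2$ subject to $H(1,0)=0$. Solving this problem gives
\[
H\to\tfrac8{21}(1-X_1+2X_2).
\]
By symmetry, the fit on $-\mathcal G$ is $-X_1+wH(-x)$. The first fit minus the second is the odd function $2X_1+2w\ip{\nabla H}x$. It tends to $2$ on $\mathcal D_1$, and on $\mathcal D_2$ it is at least $(-\frac52+\frac{64}{21}-o(1))w>0$. The piece $X_2-5$ is below $-2$ on $\pm\mathcal G$ and at least $4$ on $\mathcal D_3$. So, for small $p$, the two fits and $X_2-5$ are the strict maximizers on $\mathcal G$, $-\mathcal G$ and $\mathcal D_3$, respectively.

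Fix such a $p$, and let $\theta$ consist of the empirical least-squares fits on these three sets. They converge to the population fits, so the strict inequalities hold for $\theta$ with probability tending to one. Each block of $\theta$ is then the least-squares fit on its own cell, and all gradients vanish. Its distance from $\ts$ is of exact order $w$.

\paragraph{Part (b).}
We use Le Cam's two-point argument. Replace the first true piece by $X_1+\epsilon X_2$, where $\epsilon^2=1/(19nq)\le q$. For small $p$, the three cells still contain $\mathcal D_1$, $-\mathcal D_1$ and $\mathcal D_3$, so the new parameter lies in $\Theta$. The regression function changes by at most $\epsilon r$ on $\mathcal D_1$, by at most $3\epsilon$ on $\pm\mathcal D_2$, and not at all on the other discs. The Kullback--Leibler divergence between the two sample laws is thus at most
\[
\tfrac n2\,\epsilon^2(pr^2+18q)=\tfrac12 .
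\]
By Pinsker's inequality, their total variation distance is at most $1/2$. Under one of the two parameters, any estimator therefore errs by at least half their distance with probability at least $1/4$. That distance is of exact order $1/\sqrt{nq}$.\qed

\end{document}
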